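# Good solutions can hide between the Clifford points

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a variational circuit made of Clifford gates and independent Pauli rotations, each Pauli term of the loss is optimized at a Clifford point. Suppose that no Clifford point gives non-zero values to two terms at once. Can the terms still be optimized together at other angles? We show that they can. For every $M\ge2$ we construct circuits with the observable $-Z_1-\dots-Z_M$ whose best Clifford point has loss $-1$ and is an exact local minimum, while the true minimum is exponentially close to $-M$. Moreover, distinguishing this situation from one where the Clifford point is a global minimum is QCMA-complete. Optimizing a single term is NP-complete. Two commuting terms therefore already carry the full quantum complexity of variational optimization, with no constant non-Clifford gates and no shared parameters.

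## I. Introduction

Barren plateaus (BPs) [1] confine the useful part of the landscape of a variational quantum algorithm (VQA) to narrow gorges. Nemkov, Kiktenko and Fedorov [2] studied these gorges in *Clifford VQAs*, which consist of constant Clifford gates and Pauli rotations with independent angles. Their main tool is the set of *Clifford points*, where all angles are multiples of $\pi/2$. Each Pauli term of the loss has gorges passing through such points. These give rise to *siloed* minima, which optimize one or a few terms and leave the others at zero.

A good solution requires the gorges of many terms to come together, and it is tempting to test for this at the Clifford points. Ref. [3] measures the overlap of two terms by the fraction of Clifford points where both are non-zero, and suggests searching near the points where many terms are. Clifford search is also used for initialization [4]. We ask what such a test can certify. *If every Clifford point is siloed, must the whole landscape be siloed?*

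The answer is negative by the widest possible margin. Commuting terms that never overlap at a Clifford point can all be exponentially close to optimal somewhere else. Deciding whether this happens is complete for QCMA, the class of problems with classical proofs and quantum verifiers.

It is known that Clifford points can be suboptimal because of the observable. A sum of $M$ anticommuting strings loses a factor $\sqrt M$ on stabilizer states, and some local Hamiltonians have no low-energy stabilizer states [5]. Our observable has the ground state $|0\dots0\rangle$, so the loss of a factor $M$ is due to the circuit alone.

On the complexity side, VQA training lies in QCMA and is NP-hard [6]. With shared parameters, even finding a local minimum is NP-hard [7]. QCMA-hardness is known for low-energy states of small circuit complexity [8] and for minimizing the depth of a VQA [9]. These reductions put a quantum verifier into a Hamiltonian with polynomially many terms, or into the generators of the ansatz. A Clifford VQA with two terms allows neither. Every non-Clifford gate is chosen by the optimizer, and two expectation values must enforce all of them.

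Our mechanism is a cancellation. We build a small cell in which the first term is optimal only if a certain Pauli expectation value vanishes. At a Clifford point, making it vanish also sets the second term to zero. At other angles it can vanish because two Fourier modes cancel, and the second term keeps a small bias that a majority vote amplifies. The cancellation depends on a relative sign. If an external bit controls this sign, the two terms test that the bit is not random. Many such tests run in parallel and together verify a quantum computation.

## II. Clifford VQAs

### A. Definitions

The initial state is $|0\rangle^{\otimes n}$. The circuit $U(\boldsymbol\phi)$ consists of constant Clifford gates and rotations $e^{-i\phi_kG_k/2}$. Each generator $G_k$ is a signed Pauli string and has its own angle. For Pauli observables $P_1,\dots,P_M$ we write

$$f_i(\boldsymbol\phi)=\langle0|U^\dagger(\boldsymbol\phi)P_iU(\boldsymbol\phi)|0\rangle,\qquad L=-\sum_{i=1}^M f_i .$$

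At a Clifford point, each $f_i$ equals $0$ or $\pm1$. A function has a BP if its variance over uniform angles is exponentially small in $n$. Local minima need not be strict.

### B. Single Pauli terms

**Theorem 1 (One term).** *For $M=1$, the minimum of $L$ equals $-1$, $0$ or $1$ and is attained at a Clifford point. Deciding whether it equals $-1$ is NP-complete.*

The first statement is known [2, 3]. The second is a short reduction, in line with the relation between Fourier modes and Boolean quadratic equations found in Ref. [10]. Both are proved in App. A, as a baseline for the case of two terms.

### C. Wires and free gates

Call a qubit a *wire* if, once prepared, it meets only gates that commute with its $Z$ operator. Our observables are $Z$ operators on wires, so every wire may be treated as a measured classical bit. Constant Clifford gates can create a uniformly random wire, write the XOR of some wires on a new one, and apply a Pauli operator controlled by a wire. Sums of bits are taken modulo 2.

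A *free gate* has input wires $u,v$ and a new target qubit $t$. It consists of four rotations with generators $Y_t$, $Z_uY_t$, $Z_vY_t$ and $Z_uZ_vY_t$. The total angle $\vartheta(u,v)$ can be any real function of the inputs, and the output is $1$ with probability $\sin^2(\vartheta(u,v)/2)$. Hence a free gate can compute any Boolean function of two bits. At arbitrary angles, it acts as a truth table drawn at random, independently of everything else. It copies its first input at the Clifford angles $(\pi/2,-\pi/2,0,0)$.

A *free unitary* on a constant number of qubits is a fixed sequence of CNOT gates and rotations that can realize every unitary on them, up to a phase [11].

## III. Solutions between the Clifford points

### A. Main result

**Theorem 2 (Hidden solutions).** *Fix a promise problem in QCMA. Given an instance and integers $M,\ell\ge2$ in unary, one can construct in polynomial time an $n$-qubit Clifford VQA with $P_i=Z_i$ for $i=1,\dots,M$, and Clifford points $\boldsymbol\phi_1,\dots,\boldsymbol\phi_M$, with the following properties.*

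1. *At every Clifford point, at most one $f_i$ is non-zero. Also $f_i(\boldsymbol\phi_i)=1$, so the best Clifford value of $L$ is $-1$.*
2. *The loss and each of its terms have a BP, and $\boldsymbol\phi_M$ is an exact local minimum of $L$.*
3. *For a no-instance, $\sum_i|f_i(\boldsymbol\phi)|\le1$ for all $\boldsymbol\phi$. Thus every $\boldsymbol\phi_i$ is a global minimum.*
4. *For a yes-instance, some $\boldsymbol\phi$ satisfies $f_i(\boldsymbol\phi)\ge1-2^{-\ell}$ for all $i$.*

*In particular, distinguishing $\min L\le-M(1-2^{-\ell})$ from $\min L=-1$ is QCMA-complete for every $M\ge2$.*

The gap is optimal up to the exponentially small error, because $L\ge-M$ everywhere and a siloed point already gives $-1$. By Theorem 1, the number of terms cannot be lowered to one unless NP = QCMA.

The proof occupies the rest of this section.

### B. The cell

Consider the three-qubit state

$$|\chi(a,b,c,d)\rangle=e^{-idX_1/2}\,e^{-icZ_1X_2/2}\,e^{-ibZ_2X_3/2}\,e^{-iaX_1X_2X_3/2}|000\rangle .$$

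As computed in App. B,

$$\begin{aligned}\langle Z_1\rangle&=\cos a\cos d+\sin a\sin b\sin c\sin d,\\ \langle Z_2Z_3\rangle&=\cos b\cos c,\\ \langle Z_1Z_2Z_3\rangle&=\cos a\cos b\cos c\cos d .\end{aligned}\tag{1}$$

The first line can vanish while the last does not. At Clifford angles this is impossible.

A *cell* has a control wire $m$ and six working qubits. Put $Q=Z_1Z_2\cdots Z_6$ and $R=Z_1Z_5Z_6$. The cell acts in four steps.

1. Prepare $|\psi_m\rangle=|\chi(a,b,c,(-1)^md)\rangle\otimes|\chi(a',b',c',d')\rangle$. The sign is obtained by using the generator $Z_mX_1$ for the angle $d$.
2. Write the parity of the six qubits on a new wire $q$. This measures $Q$.
3. Create a uniformly random wire $x$ and apply $R^x$.
4. Apply a free unitary $W$ to the six qubits, and write the XOR of $x$ and qubit 1 on a new wire $e$.

The last step is an attempt to guess $x$, and $e$ records whether it failed. Given $m$, define

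$$\alpha_m=\mathbb E(-1)^e,\qquad \beta=\mathbb E(-1)^q .$$

By Eq. (1), $\beta$ is the product of the cosines of all eight preparation angles. It does not depend on $m$.

**Lemma 1 (Properties of the cell).** *For all angles,*

$$\min_m\alpha_m^2\le1-\beta^2,\qquad \max_m\alpha_m^2\le4(1-|\beta|).\tag{2}$$

*Some angles give $\alpha_0=1$ and $\beta=1/36$. There is a Clifford point with $\beta=1$, and another with $\alpha_0=\alpha_1=1$.*

The operators $Q$ and $R$ commute, so steps 2 and 3 may be exchanged. The guess for $x$ then comes from a measurement on $|\psi_m\rangle$ or $R|\psi_m\rangle$. Its bias is at most the trace distance between these pure states, which gives

$$\alpha_m^2\le1-\langle R\rangle_m^2 .$$

By Eq. (1),

$$\langle R\rangle_m=\big(\cos a\cos d+(-1)^m\sin a\sin b\sin c\sin d\big)\cos b'\cos c' .$$

The average of this expression over $m$ has modulus at least $|\beta|$. This proves the first inequality.

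Since $|\cos a\cos d|+|\sin a\sin d|\le1$, for both values of $m$ we also have

$$|\langle R\rangle_m|\ge\big(2|\cos a\cos d|-1\big)|\cos b'\cos c'|\ge2|\beta|-1 .$$

The second inequality follows from $1-\langle R\rangle_m^2\le2(1-|\langle R\rangle_m|)$.

Next, set $a=-d=\arctan\sqrt2$ and $b=c=\pi/4$, and likewise for the primed angles. The three values in Eq. (1) become $0$, $1/2$ and $1/6$. Thus $\beta=1/36$, and for $m=0$ both $R$ and $RQ=Z_2Z_3Z_4$ have zero expectation.

Let $\Pi_\pm=(1\pm Q)/2$. The vanishing of $\langle R\rangle$ and $\langle RQ\rangle$ means that the span of the two vectors $\Pi_\pm|\psi_0\rangle$ is orthogonal to the span of $R\Pi_\pm|\psi_0\rangle$. Choose $W$ to map the first span into the subspace $Z_1=1$ and the second into $Z_1=-1$. Then $\alpha_0=1$.

Finally, zero angles give $\beta=1$. If instead $a=a'=\pi/2$ and the other preparation angles vanish, then $\psi_0=\psi_1$, and again $\langle R\rangle=\langle RQ\rangle=0$. Some $W$ therefore gives $\alpha_0=\alpha_1=1$. Theorem 1, applied to a cell with a uniformly random control wire, shows that a Clifford point does so too. This proves the lemma.

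### C. Two terms can test many bits

**Lemma 2 (Compression to two terms).** *Let a Clifford VQA circuit produce wires $\mathbf m=(m_1,\dots,m_k)$, and put $\eta=1-\max_{\mathbf t}\Pr[\mathbf m=\mathbf t]$. For odd $N$, the circuit can be extended in time $\mathrm{poly}(k,N)$ so that the $Z$ expectation values $f,g$ of two new wires obey*

$$|f|\le1-\frac{\eta\,g^2}{2N^2},\tag{3}$$

$$|g|\le1-4^{-N}f^2\tag{4}$$

*at all angles. For any angles of the original circuit, the new angles can be chosen so that*

$$f\ge1-2\Pr[\mathbf m\ne\mathbf0],\qquad g\ge1-2k\,e^{-N/2592}.\tag{5}$$

*One can also write down a Clifford point with $f=1$, and another with $g=1$.*

Attach $N$ cells to each wire $m_i$, with outputs $q_{ij}$ and $e_{ij}$. The first new wire is the XOR of all the $e_{ij}$. Given $\mathbf m$, the cells are independent, so

$$f=\mathbb E_{\mathbf m}\prod_{i,j}\alpha^{ij}_{m_i}.\tag{6}$$

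For each $i$, create a uniformly random wire $y_i$. Feed the $N$ bits $y_i+q_{ij}$ into a NAND circuit for majority in which every gate has been replaced by a free gate. Call its output $\hat y_i$. The second new wire is the XOR of all the $y_i+\hat y_i$.

The bits $q_{ij}$ are independent, because their conditional laws do not depend on $\mathbf m$. Hence $g=\prod_ig_i$, where $g_i=\mathbb E(-1)^{y_i+\hat y_i}$. The bias $|g_i|$ is at most the total variation distance between the inputs of the majority circuit for $y_i=0$ and for $y_i=1$. The $j$th input bits in these two cases can be coupled to agree with probability $1-|\beta_{ij}|$. Therefore

$$|g|\le|g_i|\le1-\prod_j(1-|\beta_{ij}|)\le\sum_j|\beta_{ij}| .\tag{7}$$

For each $i$, some cell thus has $|\beta_{ij}|\ge|g|/N$. By the first inequality in Eq. (2), there is a value $m_i^*$ for which this cell contributes a factor of modulus at most $1-g^2/(2N^2)$ to Eq. (6). Only one string $\mathbf m$ avoids all the values $m_i^*$. So with probability at least $\eta$ such a factor is present, and Eq. (3) follows.

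Applying the second inequality in Eq. (2) to the cells of $m_1$, and then using Eq. (7), gives

$$f^2\le4^N\prod_j(1-|\beta_{1j}|)\le4^N(1-|g|).$$

This is Eq. (4).

For Eq. (5), set every cell to $\alpha_0=1$ and $\beta=1/36$, and let the free gates compute majority. The bound on $f$ follows from Eq. (6). By Hoeffding's inequality, each majority is wrong with probability at most $e^{-N\beta^2/2}=e^{-N/2592}$. A union bound gives the bound on $g$.

A Clifford point with $f=1$ is obtained by setting $\alpha_0=\alpha_1=1$ in every cell. For $g=1$, set $\beta=1$ in every cell and let each free gate copy its first input. The original angles may be zero in both cases. This proves the lemma.

Lemma 2 already answers our question for two terms. Take a single constant wire $m_1=0$. Eq. (4) forces $fg=0$ at every Clifford point, whereas Eq. (5) gives a point with $f=1$ and $g\ge1-2e^{-N/2592}$.

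### D. Many bits can test a quantum computation

**Lemma 3 (Verification by deterministic bits).** *Fix a promise problem in QCMA. Given an instance and $N\ge1$ in unary, one can construct in polynomial time a Clifford VQA circuit with output wires $\mathbf m$ such that:*

- *for a yes-instance, $\Pr[\mathbf m=\mathbf0]\ge1-2^{-N}$ at some angles;*
- *for a no-instance, $\Pr[\mathbf m=\mathbf t]\le7/8$ for all strings $\mathbf t$ and all angles.*

The second statement has to cover every $\mathbf t$, because the cells detect whether a bit is random but cannot fix its value. The proof is in App. C. We first reduce the problem to a classical test on measurement outcomes that stays sound under bit flips. We then force free gates to multiply their inputs, and use them to evaluate the test.

### E. Proof of Theorem 2

Apply Lemma 2 to the circuit of Lemma 3, with the same odd $N$, and call the result a *block*. Put $p=128N^3+2$. We claim that

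$$|f|^p+|g|^p\le1\tag{8}$$

holds in two cases: at any point where $|f|\le1-1/(64N^2)$, and at every point of a no-instance.

In the first case, $|f|^p\le e^{-2N}f^2\le4^{-N}f^2$, and Eq. (4) gives the claim.

In a no-instance $\eta\ge1/8$, so $|f|\le1-g^2/(16N^2)$. If $|g|\ge1/2$, we are in the first case. Otherwise $|g|^p\le2^{-128N^3}g^2\le g^2/(16N^2)$, and the claim follows again.

**The circuit.** For each pair $i<j$, take $Mp$ blocks with separate qubits and angles. Let $F_{ij}$ be the product of their values $f$, and $G_{ij}$ the product of their values $g$. XOR their first wires into output qubit $i$ and their second wires into output qubit $j$.

Then double the total number of qubits. Give each added qubit one $X$ rotation with angle $\omega_s$, and XOR it into all $M$ outputs. The terms of the loss are

$$f_i=\prod_{j>i}F_{ij}\ \prod_{j<i}G_{ji}\ \prod_{s=1}^{n/2}\cos\omega_s .\tag{9}$$

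**Clifford points and BPs.** At a Clifford point, Eq. (4) gives $fg=0$ in every block. Hence $f_if_j=0$ for $i\ne j$. Each block enters a given $f_i$ at most once, so the Clifford points of Lemma 2 combine into a point $\boldsymbol\phi_i$ with $f_i=1$. This proves property 1. The cosines give $\mathbb E f_i^2\le2^{-n/2}$ and $\mathbb E L^2\le n^22^{-n/2}$, which establishes the BPs.

**No-instances.** Put $u_i=|f_i|^{1/M}$. The numbers $|F_{ij}|^{1/M}$ and $|G_{ij}|^{1/M}$ are the geometric means of $|f|^p$ and $|g|^p$ over the blocks of the pair $(i,j)$. If all these blocks satisfy Eq. (8), the inequality of arithmetic and geometric means gives

$$u_i+u_j\le1 .\tag{10}$$

In a no-instance this holds for all pairs. Choose $j$ with the largest $u_j$. Then $u_i\le\min(1-u_j,1/2)$ for every $i\ne j$, and

$$\sum_i|f_i|=\sum_iu_i^M\le u_j+(M-1)\,2^{-(M-1)}(1-u_j)\le1 .\tag{11}$$

This is property 3.

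**The local minimum.** At $\boldsymbol\phi_M$, every block of a pair $(i,M)$ has $g=1$ and $f=0$. In a neighborhood of this point, these blocks fall under the first case of Eq. (8), whatever the instance, and $u_M\ge1/2$. Eqs. (10) and (11) then hold with $j=M$. So $L\ge-1=L(\boldsymbol\phi_M)$ throughout the neighborhood, which completes property 2.

**Yes-instances.** Use the angles of Lemma 3 and Eq. (5) in every block, and set all $\omega_s=0$. Then

$$1-f_i\le M^2p\,\max\big(2^{1-N},\,2k\,e^{-N/2592}\big).$$

Both $p$ and $k$ are polynomial in $N$ and the instance size. A polynomially large $N$ therefore makes the right-hand side at most $2^{-\ell}$. This is property 4.

Properties 3 and 4 give QCMA-hardness. For membership, the classical proof lists the angles to inverse-polynomial precision, and the verifier estimates $L$ by sampling. ∎

## IV. Discussion

The Clifford points give the exact mean and variance of the loss [2] and the exact optimum of each term. We have shown that they can nevertheless miss the optimum of $M$ commuting terms by a factor of essentially $M$. The Clifford overlap of Ref. [3] can be exactly zero for every pair of terms, while a nearly perfect solution exists. Unless NP = QCMA, there is in general no efficiently checkable classical certificate that a given siloed minimum is a trap.

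These are worst-case statements. Our circuits are designed for the purpose and have large polynomial overheads. They do not conflict with the typical-case results of Refs. [2, 3], and we do not know whether such hidden solutions occur in hardware-efficient circuits.

The small error in property 4 cannot be removed from our construction, as Eq. (4) shows. Exact solutions can hide as well: App. C2 gives four commuting terms that are simultaneously and exactly optimal at some point, but at no Clifford point. We leave open whether this can happen with two or three terms.

## Appendix A: Proof of Theorem 1

In each angle, $f$ has the form $A+B\cos\phi_k+C\sin\phi_k$. It is therefore determined by its values at the Clifford points. If $f$ is not identically zero, it equals $\pm1$ at one of them.

If $f$ is not constant, propagate the observable backwards to the first rotation with which it anticommutes. Shifting that angle by $\pi$ reverses the sign of $f$, so both signs are attained. This proves the first statement and membership in NP.

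For hardness, take a 3SAT formula. Use one qubit for each literal $x_i$ or $\bar x_i$, and one for each clause $C$. The observable is $\prod_iX_{x_i}\prod_CX_C$. In time order, the circuit has three layers:

1. an $X$ rotation and a $Y$ rotation on every literal qubit;
2. a rotation with generator $Z_\lambda X_C$ for every literal $\lambda$ of every clause $C$;
3. a rotation with generator $Y_{x_i}X_{\bar x_i}$ for every variable.

Propagate the observable backwards at a Clifford point, ignoring phases. A rotation multiplies the current string by its generator exactly when the two anticommute and the angle is an odd multiple of $\pi/2$.

Layer 3 either keeps $X_{x_i}$ or turns it into $Z_{x_i}X_{\bar x_i}$. Call a literal true if its qubit carries $X$ or $Y$. This layer thus selects an arbitrary assignment. Layer 2 preserves the assignment, and can remove $X_C$ exactly when $C$ contains a true literal. Layer 1 can turn every letter on the literal qubits into $I$ or $Z$.

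A non-zero Clifford value therefore exists exactly when the formula is satisfiable. Shifting an angle of layer 3 by $\pi$ reverses its sign, so in that case $\min L=-1$. Otherwise $L\equiv0$.

## Appendix B: The three-qubit circuit

In the Heisenberg picture, a rotation maps a string $P$ anticommuting with its generator $G$ to $P\cos\phi+iGP\sin\phi$. The $X$ parts of our four generators are $100$, $010$, $001$ and $111$. Only the empty set and the full set of these vectors sum to zero. A diagonal observable thus receives contributions only from the branch with no sines and the branch with four sines.

The branch with no sines gives the cosine products in Eq. (1). For $Z_1$, the branch with four sines is

$$Z_1\to Y_1\to X_1X_2\to-X_1Y_2X_3\to Z_2 ,$$

and contributes with sign $+1$. For $Z_2Z_3$ this branch is absent, because the string commutes with $X_1$. For $Z_1Z_2Z_3$ it is also absent, because $Y_1Z_2Z_3$ commutes with $Z_1X_2$.

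## Appendix C: Proof of Lemma 3

### 1. A classical test that tolerates bit flips

We use the following form of the circuit-to-Hamiltonian construction [8, 12, 13]. From an instance of a QCMA problem, one can compute in polynomial time a number $\gamma\ge1/\mathrm{poly}$ and a Hamiltonian $H=\sum_\sigma h_\sigma\sigma$ on $\nu$ qubits such that:

- each string $\sigma$ has weight at most six and contains only $I$, $X$ and $Z$, and $\sum_\sigma|h_\sigma|\le1$;
- for a no-instance, $H\ge\gamma$;
- for a yes-instance, a state with $\langle H\rangle\le-\gamma$ can be prepared with a known polynomial number of two-qubit gates.

To obtain this form, let the verifier first copy its witness, have exponentially small error, and use only NOT, CNOT, Toffoli and Hadamard gates [14]. These gates $U_t$ are Hermitian, and their Pauli expansions contain no $Y$. Kitaev's propagation terms with a unary clock are then

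$$\tfrac12\,|1\rangle\langle1|_{t-1}\,(1-X_tU_t)\,|0\rangle\langle0|_{t+1},$$

and his other terms are diagonal. The history state of a classical witness is made by preparing the clock and applying each $U_t$ controlled on clock qubit $t$. Shifting and rescaling the Hamiltonian gives the stated bounds.

We now construct a circuit with output wires $\mathbf w$, and a polynomial-size Boolean circuit $V$, such that

$$\begin{aligned}&\text{yes:}&&\Pr[V(\mathbf w)=1]\ge1-2^{-N}&&\text{at some angles},\\ &\text{no:}&&\Pr[V(\mathbf w+\boldsymbol\tau)=1]\le2^{-N}&&\text{for all angles and all strings }\boldsymbol\tau .\end{aligned}\tag{C1}$$

Two random wires select a mode $\mu\in\{0,1,2,3\}$. A preparation circuit acts on $\nu$ data qubits and on a copy of $\mu$. It consists of polynomially many rounds, each with a free unitary on every pair of these qubits. Write $\langle\cdot\rangle_\mu$ for expectation values in the resulting data state.

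For each data qubit $i$, create a random wire $b_i$, apply a rotation with generator $-Z_{b_i}Y_i$ and angle $\theta_i$, and read the qubit as a wire $o_i$. This measures $Z_i\cos\theta_i+(-1)^{b_i}X_i\sin\theta_i$. The angle $\theta_i$ is the same in all modes.

Put $\hat z_i=(-1)^{o_i}$ and $\hat x_i=(-1)^{o_i+b_i}$. Let $\hat\sigma$ be obtained from $\sigma$ by replacing each $Z_i$ with $\sqrt2\,\hat z_i$ and each $X_i$ with $\sqrt2\,\hat x_i$. With $\Lambda=1152/\gamma$, define a score $S$ that equals

$$\Lambda\sum_i\hat z_i,\qquad \Lambda\sum_i\hat x_i,\qquad -\sum_\sigma h_\sigma\hat\sigma,\qquad 0$$

in modes $0,1,2,3$ respectively. The first two modes reward $\theta_i=\pi/4$, through the geometry familiar from quantum random access codes [15]. Averaging over the $b_i$ gives

$$4\,\mathbb ES=\Lambda\sum_i\big(\cos\theta_i\langle Z_i\rangle_0+\sin\theta_i\langle X_i\rangle_1\big)-\sum_\sigma h_\sigma\lambda_\sigma\langle\sigma\rangle_2 .\tag{C2}$$

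Here $\lambda_\sigma$ has a factor $\sqrt2\cos\theta_i$ for each $Z_i$ in $\sigma$, and a factor $\sqrt2\sin\theta_i$ for each $X_i$.

For a yes-instance, take all $\theta_i=\pi/4$. Prepare $|0\rangle^{\otimes\nu}$, $|+\rangle^{\otimes\nu}$ and the low-energy state in modes $0,1,2$. Then $4\,\mathbb ES\ge\sqrt2\Lambda\nu+\gamma$.

For a no-instance, we bound Eq. (C2) for arbitrary states. Flipping a fixed set of the recorded bits only permutes the four states and changes the signs of some factors $\cos\theta_i$ and $\sin\theta_i$. All such signs can be absorbed by conjugating the states with a Pauli operator. We may therefore assume that no bit is flipped, and that $\theta_i=\pi/4+\delta_i$ with $\delta=\max_i|\delta_i|\le\pi/4$.

On this interval, $\cos\theta_i+\sin\theta_i\le\sqrt2-\delta_i^2/2$. Each of the at most six factors of $\lambda_\sigma$ lies in $[0,\sqrt2]$ and is within $\sqrt2\,\delta$ of $1$. Hence $|\lambda_\sigma-1|\le48\delta$, and

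$$4\,\mathbb ES\le\sqrt2\Lambda\nu-\tfrac12\Lambda\delta^2+48\delta-\gamma\le\sqrt2\Lambda\nu .$$

Take polynomially many copies of this circuit, with separate qubits and angles, and let $\mathbf w$ collect their wires $\mu,b_i,o_i$. The circuit $V$ computes the mean of $4S-\sqrt2\Lambda\nu$ over the copies to accuracy $\gamma/4$, and accepts if the result exceeds $\gamma/2$. The scores are independent and bounded by $\Lambda\nu+8$ in modulus. Hoeffding's inequality gives Eq. (C1).

### 2. Forcing a gate to multiply

Linear constraints can force a network to be non-linear, a phenomenon known in network coding [16]. We use the following small instance, which we call a *multiplier*. It has three input wires $z_1,z_2,z_3$ and seven free gates,

$$v_1(z_2,z_3),\qquad v_2(z_1,z_3),\qquad v_3(z_1,z_2),$$

$$\tilde v_1(z_2+z_3,\,z_1),\quad \tilde v_2(z_1+z_3,\,z_2),\quad \tilde v_3(z_1+z_2,\,z_3),\quad \tilde v_0(z_1+z_2,\,z_1+z_3).$$

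Its output is $v_3$, and it has four check wires,

$$v_2+v_3+\tilde v_1,\qquad v_1+v_3+\tilde v_2,\qquad v_1+v_2+\tilde v_3,\qquad v_1+v_2+v_3+\tilde v_0+z_1 .\tag{C3}$$

If all seven gates compute AND, all four checks vanish.

Conversely, fix the truth tables and suppose that the checks are constant on $\{0,1\}^3$. We claim that $v_3=z_1z_2+{}$an affine function of $z_1,z_2$.

Every function of two bits is a multiple of their product plus an affine function. Comparing quadratic terms in Eq. (C3) shows that this multiple is the same for all seven gates. Suppose it is zero, and let $D_{ij}$ be the coefficient of $z_j$ in $v_i$. For $i\ne j$, flip $z_i$ and $z_j$ in the one of the first three checks that contains $v_i+v_j$. Its gate $\tilde v$ does not change, so $D_{ij}+D_{ji}=0$. Flipping all three inputs in the last check gives $\sum_{i\ne j}D_{ij}=1$. This contradiction proves the claim.

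The multiplier with random inputs is also the four-term example of Sec. IV. At Clifford angles, $\vartheta(u,v)-\vartheta(0,0)$ is $\pi$ times a linear function, modulo $2\pi$. The truth table of $v_3$ is then affine with positive probability, so the checks cannot all vanish with certainty.

To multiply arbitrary wires $x,y$, we mask them in the manner of Beaver [17]. Create new random wires $\kappa,\kappa'$ and use four multipliers, with

$$(z_1,z_2)=(x+\kappa,\,y+\kappa'),\quad(x+\kappa,\,\kappa'),\quad(\kappa,\,y+\kappa'),\quad(\kappa,\,\kappa').$$

Each gets its own random wire $z_3$, so each sees a uniform input. Let $x*y$ be the XOR of the four outputs. With AND gates, $x*y=xy$. For any truth tables that make the checks constant,

$$x*y=xy+\epsilon x+\epsilon'y+\zeta(\kappa,\kappa'),\tag{C4}$$

where the bits $\epsilon,\epsilon'$ and the function $\zeta$ depend only on the tables.

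### 3. Evaluating the test

The unknown affine terms in Eq. (C4) act as additive errors. We remove their effect by tagging each value with random bits, an idea used in circuits resilient to additive attacks [18].

Write $V$ with NAND gates, and implement it on $\mathbf w$ with free gates. Let $w_j$ run over all its wires, including the inputs. Create two more random wires $r,s$, and compute $r_j=w_j*r$ and $s_j=w_j*s$. Add the checks

$$\begin{aligned}&r_j*s+r*s_j&&\text{for every wire }j,\\ &r_i*s_j+r_l*s+r*s&&\text{for every gate with inputs }i,j\text{ and output }l,\\ &r_{\rm out}*s+r*s&&\text{for the output wire}.\end{aligned}\tag{C5}$$

Every occurrence of $*$ has its own multipliers and masks. The string $\mathbf m$ consists of all checks (C3) and (C5).

For a yes-instance, let the free gates compute the intended functions. Then $\mathbf m=\mathbf0$ whenever $V(\mathbf w)=1$, and Eq. (C1) gives the first statement of the lemma.

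For a no-instance, suppose that $\Pr[\mathbf m=\mathbf t]>7/8$ at some angles. The random truth tables of the free gates are independent of $\mathbf w$ and of all uniformly random wires. By averaging, we can fix the tables so that the probability still exceeds $7/8$.

The checks of each multiplier depend only on its three uniform input bits. They must therefore agree with $\mathbf t$ on all eight inputs, and Eq. (C4) holds for every product. In particular,

$$r_j=(w_j+\tau_j)\,r+\dots,\qquad s_j=(w_j+\tau_j')\,s+\dots,$$

where $\tau_j,\tau_j'$ are constants and the omitted terms involve neither $r$ nor $s$. In the three kinds of checks (C5), the coefficients of $rs$ are

$$\tau_j+\tau_j',\qquad (w_i+\tau_i)(w_j+\tau_j')+(w_l+\tau_l)+1,\qquad w_{\rm out}+\tau_{\rm out}+1 .\tag{C6}$$

Now draw all randomness except $r$ and $s$. The probability that $\mathbf m\ne\mathbf t$ for at least one of the four values of $(r,s)$ is less than $4\cdot\frac18=\frac12$. In the complementary event, the checks are constant in $(r,s)$, so all coefficients (C6) vanish. Then $\tau_j=\tau_j'$, and the values $w_j+\tau_j$ form a correct and accepting evaluation of $V$.

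Thus $\Pr[V(\mathbf w+\boldsymbol\tau)=1]>1/2$ for a fixed string $\boldsymbol\tau$. This contradicts Eq. (C1) and proves the lemma.
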